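# Local Maxima and Frozen Labels in Variational EM for Node Popularity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Node popularity models give each node of a network a separate affinity for each community. For the Two-Way Node Popularity Model (TNPM), Karki, Huang and Zhao proved that the global maximizer of a variational objective is label consistent, and they proposed a variational EM algorithm to compute it. We show that this guarantee extends neither to local maximizers nor to the algorithm. Consider any TNPM with independent labels that satisfies their separation condition and has at least polylogarithmic degrees. If it has $n$ columns, $L$ column communities and at least $C\epsilon^{-2}n$ rows, then $(1-\epsilon)^nL^n$ of the $L^n$ column labelings carry local maxima that are no better than chance. This holds for the exact marginal likelihood as well as for the variational objective. Near the truth, we give a criterion, sharp for two communities, that separates the errors the algorithm corrects at once from those that persist for a time exponential in the degree. We also construct a dense model on which, with probability $0.99$, the spectral start and all ten random restarts return column labels unrelated to the truth.

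## 1 Introduction

Community detection seeks to divide the nodes of a network into groups with similar connection patterns. Most likelihood-based methods start from the stochastic block model (SBM; Holland et al., 1983) or, for bipartite networks, from the latent block model (Govaert and Nadif, 2003). Degree correction gives each node one parameter of its own (Karrer and Newman, 2011; Zhao et al., 2024). The popularity-adjusted block model of Sengupta and Chen (2018) gives it one parameter for each community. The Two-Way Node Popularity Model (TNPM) of Jing et al. (2024) does the same on both sides of a bipartite network.

Karki, Huang and Zhao (2025), cited below as KHZ, developed variational inference for the Poisson TNPM. They proved that the global maximizer of the variational objective recovers the labels consistently. To compute it, they proposed a variational EM algorithm, run from a spectral start and ten random starts. One would like to extend their theorem to local maximizers, or at least to the output of the algorithm from a good start. For the SBM, the second extension is known (Zhang and Zhou, 2020; Liu et al., 2026). We show that both fail for the TNPM.

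The cause is a symmetry of the model. Within any block, the row popularities can be multiplied by a constant and the column popularities divided by it, with no change in the fitted means. This freedom is well known (Sengupta and Chen, 2018; Jing et al., 2024), but the E-step does not respect it. The E-step tries each new label for a node while keeping the popularities fitted under the old one. It thereby charges a penalty for moving, of the same order as the degree. Unless the table of edge counts between communities has rank one, no choice of scales removes this penalty on both sides of the network.

Our main result concerns the likelihood surface. In every TNPM with independent labels that satisfies the conditions of Section 4, the number of spurious local maxima grows almost as fast as the number of column labelings, once the ratio of rows to columns is a large constant. Examples with exponentially many local maxima also exist among square networks. The result holds for the exact marginal likelihood, so a better variational family would not remove the problem. The difficulty in the proof is that the likelihood is flat along the scale directions, up to exponentially small terms. We show that the terms contributed by the rows determine the scales, and that they place the whole penalty on the columns.

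We then study the algorithm. Near the truth, an explicit comparison of evidence and penalty decides whether an error is corrected in one iteration or survives for exponential time. In the undirected benchmark used by KHZ, all such errors are corrected when the homophily factor is at most $8$, and none is corrected when it is at least $10$. We also give a model on which the complete procedure, with all of its starts, is inconsistent.

Several related results concern other models. Sarkar et al. (2021) showed that randomly started variational inference for the SBM can converge to an uninformative point, and conjectured that the number of stationary points is exponential in the number of communities. Our count is exponential in the number of nodes, already for two communities. Our analysis of random starts uses a linearization of the first update in the spirit of theirs. Coja-Oghlan et al. (2024) studied bad local minima in a sparse SBM, and Jin et al. (2016) constructed bad local maxima for Gaussian mixtures. The closest phenomenon we know of is due to Silva-Sánchez and Lederman (2025) and Lederman et al. (2026), who showed that nearly every partition is a fixed point of Lloyd's algorithm when the noise and the dimension are large. Those fixed points come from fitting noise, whereas ours remain when the adjacency matrix is replaced by its mean.

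## 2 Model

Fix $K,L\ge2$. Given row labels $z\in[K]^m$ and column labels $w\in[L]^n$, the entries of the $m\times n$ matrix $A$ are independent Poisson variables with means $\theta_{iw_j}\lambda_{jz_i}$. The labels are independent, with distribution $\pi$ for rows and $\rho$ for columns. The parameter $\Phi=(\pi,\rho,\theta,\lambda)$ ranges over all choices with positive entries. Up to a constant, the complete and marginal log-likelihoods are

$$H(z,w;\Phi)=\sum_i\log\pi_{z_i}+\sum_j\log\rho_{w_j}+\sum_{i,j}\big\{A_{ij}\log(\theta_{iw_j}\lambda_{jz_i})-\theta_{iw_j}\lambda_{jz_i}\big\},$$

$$\mathcal L(\Phi)=\log\sum_{z,w}e^{H(z,w;\Phi)}.$$

True values carry a star, and $P_{ij}=\theta^*_{iw^*_j}\lambda^*_{jz^*_i}$. The matrices $\theta^*,\lambda^*$ are nonrandom. We speak of *random labels* when $z^*,w^*$ are drawn from fixed positive distributions $\pi^*,\rho^*$, as in the model of KHZ. We speak of *fixed labels* when $z^*,w^*$ are nonrandom, as in their consistency proof. Limits are taken as $m,n\to\infty$, and "with high probability" means with probability tending to one.

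## 3 Variational Inference and Block Scales

### 3.1 Variational EM algorithm

For distributions $q_1$ on row labelings and $q_2$ on column labelings, the variational objective is

$$J(q_1,q_2,\Phi)=\sum_{z,w}q_1(z)q_2(w)\big\{H(z,w;\Phi)-\log[q_1(z)q_2(w)]\big\}.$$

Put $\mathcal L_V(\Phi)=\max_{q_1,q_2}J(q_1,q_2,\Phi)$, so that $\mathcal L_V\le\mathcal L$. A local maximizer of $\mathcal L_V$, together with an optimal $(q_1,q_2)$, is a local maximizer of $J$.

Write $q^z_{ik}$ and $q^w_{jl}$ for the marginals, and set

$$a_{il}=\sum_jA_{ij}q^w_{jl},\qquad b_{jk}=\sum_iA_{ij}q^z_{ik},\qquad N_{kl}=\sum_iq^z_{ik}a_{il},$$

$$\Theta_{kl}=\sum_iq^z_{ik}\theta_{il},\qquad \Lambda_{kl}=\sum_jq^w_{jl}\lambda_{jk}.$$

The E-step of Algorithm 1 in KHZ sets $q^z_{ik}\propto e^{g_1(i,k)}$ and then $q^w_{jl}\propto e^{g_2(j,l)}$, where

$$\begin{aligned}
g_1(i,k)&=\log\pi_k+\sum_jA_{ij}\log\lambda_{jk}-\sum_l\theta_{il}\Lambda_{kl},\\
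g_2(j,l)&=\log\rho_l+\sum_iA_{ij}\log\theta_{il}-\sum_k\lambda_{jk}\Theta_{kl}.
\end{aligned}\tag{1}$$

The M-step sets $\pi,\rho$ to the averages of the marginals. It then repeats the following pair of updates, which we call a *sweep*:

$$\theta_{il}\leftarrow\frac{a_{il}}{\sum_kq^z_{ik}\Lambda_{kl}},\qquad\text{then}\qquad \lambda_{jk}\leftarrow\frac{b_{jk}}{\sum_lq^w_{jl}\Theta_{kl}}.\tag{2}$$

Since $J$ is concave in $(\log\theta,\log\lambda)$, a fixed point of (2) maximizes it over $(\theta,\lambda)$.

We allow each M-step any positive number of sweeps, and we measure time by the total number of sweeps. Our bounds therefore apply to every stopping rule. We also consider *exact M-steps*, which return a maximizer.

### 3.2 Initial values

A run starts from hard labels $(z,w)$, that is, from indicator marginals. The spectral start applies $K$-means and $L$-means to the leading $K$ left and $L$ right singular vectors of $A$. We take these clustering problems to be solved exactly. A random start draws all labels independently and uniformly.

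Let $\phi(x)=x-1-\log x\ge0$. The next proposition shows how the block scales enter the E-step.

**Proposition 1.** *Let $(z,w)$ be hard labels with positive counts $a,b,N$. For every positive $K\times L$ matrix $\Gamma$, the parameters*

$$\theta^\Gamma_{il}=\frac{a_{il}}{\Gamma_{z_il}},\qquad \lambda^\Gamma_{jk}=\frac{b_{jk}\Gamma_{kw_j}}{N_{kw_j}}$$

*solve the M-step. They have $\Lambda=\Gamma$ and $\Theta=N/\Gamma$, with entrywise division. Up to terms free of $k$ and $l$, respectively,*

$$\begin{aligned}
g_1(i,k)&=\log\pi_k+\sum_jA_{ij}\log\frac{b_{jk}}{N_{kw_j}}-\sum_la_{il}\,\phi\Big(\frac{\Lambda_{kl}}{\Lambda_{z_il}}\Big),\\
g_2(j,l)&=\log\rho_l+\sum_iA_{ij}\log\frac{a_{il}}{N_{z_il}}-\sum_kb_{jk}\,\phi\Big(\frac{\Theta_{kl}}{\Theta_{kw_j}}\Big).
\end{aligned}\tag{3}$$

In each line of (3), we call the first sum the *evidence* and the second the *penalty*. The evidence does not depend on $\Gamma$. The penalty vanishes at the current label. It vanishes at all labels on both sides only if $\Lambda_{kl}$ is free of $k$ and $\Theta_{kl}$ is free of $l$, which forces $N$ to have rank one.

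KHZ initialize with uniform $\pi,\rho$ and with $\Gamma_{kl}=\sqrt{N_{kl}}$. All runs below are initialized in this way.

## 4 Local Maxima and Slow Convergence

Put $\xi_j^{kk'}=\log(\lambda^*_{jk}/\lambda^*_{jk'})$.

**Definition 1.** A set $\mathcal B$ of columns is *$\tau$-spread* if, for all $k\ne k'$ and all real $c_1,\dots,c_L$,

$$\sum_{j\in\mathcal B}\min_{s\le L}\big(\xi_j^{kk'}-c_s\big)^2\ge\tau n.$$

For a set of rows, use the values $\log(\theta^*_{il}/\theta^*_{il'})$ with $l\ne l'$, $K$ centers, and the bound $\tau m$.

In the following conditions, $B>1$ and $\tau>0$ are fixed.

- **(A1)** All entries of $\theta^*$ and $\lambda^*$ lie in $[\eta/B,B\eta]$, where $\eta\le1$ may vary. The degree scale $d=\min(m,n)\eta^2$ satisfies $d/\log^2(m+n)\to\infty$.
- **(A2)** Every true community is $\tau$-spread. For random labels, this is required with high probability.

*Remark 1.* Condition (A2) is the separation condition (C3) of KHZ for communities of linear size, written on the logarithmic scale. Indeed, their discrepancy between $\lambda^*_{jk}$ and $c\lambda^*_{jk'}$ is comparable to $\eta|\xi_j^{kk'}-\log c|$ over the range of $c$ that they allow. Their Theorem 3 therefore applies under (A1) and (A2). It states that the global maximizer of $J$ over their compact parameter set has row and column misclustering rates tending to zero in probability.

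**Definition 2.** A labeling $(z,w)$ is a *trap* if both of the following hold.

1. $\mathcal L$ has a local maximizer at which the posterior probability of $(z,w)$ is at least $1-1/n$.
2. $\mathcal L_V$ has a local maximizer at which every optimal $(q_1,q_2)$ satisfies $q_1(z)q_2(w)\ge1-1/n$.

For a column labeling $w$, put $\Lambda^*_{kl}=\sum_{j:w_j=l}\lambda^*_{jk}$ and $\bar\xi_l^{kk'}=\log(\Lambda^*_{kl}/\Lambda^*_{k'l})$. We measure the variation between and within its classes by

$$S(w)=\min_{l\ne l'}\max_{k,k'}\big(\bar\xi_l^{kk'}-\bar\xi_{l'}^{kk'}\big)^2,\qquad R(w)=\max_{k,k'}\frac1n\sum_j\big(\xi_j^{kk'}-\bar\xi_{w_j}^{kk'}\big)^2.$$

**Theorem 1.** *Assume random labels, (A1) and (A2). There is a constant $C_0$, depending only on $B$ and $\pi^*$, with the following property. Fix $\gamma>0$. Let $w$ be a nonrandom labeling in which every class has at least $\gamma n$ columns and some class is $\gamma$-spread. Suppose that*

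$$S(w)\ge\gamma\qquad\text{and}\qquad m\,S(w)\ge C_0\,n\,R(w).$$

*Then $(z^*,w)$ is a trap with probability tending to one, uniformly over such $w$. The corresponding local maxima of $\mathcal L$ and $\mathcal L_V$ lie at least $c\,mn\eta^2$ below their values at $\Phi^*$, for a constant $c>0$.*

The labeling in Theorem 1 is chosen without reference to $w^*$, so it carries no information about the column communities. The separation condition itself guarantees a large supply of such labelings.

**Theorem 2.** *Assume random labels, (A1) and (A2). There is a constant $C$ such that the following holds for every fixed $\epsilon\in(0,1/2)$. If $m\ge C\epsilon^{-2}n$, then with high probability there are at least*

$$(1-\epsilon)^nL^n$$

*labelings $w$ for which $(z^*,w)$ is a trap and*

$$\Big|\#\{j:w^*_j=l,\ w_j=l'\}-\rho^*_l\,\#\{j:w_j=l'\}\Big|\le n^{2/3}\qquad\text{for all }l,l'.\tag{4}$$

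*Remark 2.* When $m/n\to\infty$, the count is $L^{(1-o(1))n}$. The exponent is optimal, since there are only $L^n$ column labelings. Rows and columns may be interchanged. The local maximizers can be taken to have all popularities of order $\eta$, so they also lie inside every sufficiently wide compact set of the form used by KHZ.

We next consider runs started near the truth, with fixed labels. Let $\bar a,\bar b,\bar N$ be the expected counts at $(z^*,w^*)$, and put $\bar\nu_{jk}=\bar b_{jk}/\bar N_{kw^*_j}$. The cost of giving label $k'$ to a row whose current label is $k$ is

$$\Psi_i(k,k')=\sum_jP_{ij}\log\frac{\bar\nu_{jz^*_i}}{\bar\nu_{jk'}}+\sum_l\bar a_{il}\,\phi\Big(\sqrt{\bar N_{k'l}/\bar N_{kl}}\Big).\tag{5}$$

On each true column community, $\bar\nu_{\cdot k}$ is the probability vector proportional to $\lambda^*_{\cdot k}$. The first sum in (5) is a sum of Kullback–Leibler divergences between these vectors, with weights $\bar a_{il}$.

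**Definition 3.** The label $k$ of row $i$ is *$\gamma$-correctable* if $z^*_i$ minimizes $\Psi_i(k,\cdot)$ by a margin of at least $\gamma n\eta^2$. It is *$\gamma$-frozen* if $k$ does so. The definitions for columns are symmetric, with margin $\gamma m\eta^2$.

We say that a run *stays at $(z,w)$ for $T$ sweeps* if every E-step made after at most $T$ sweeps, including the first E-step, gives each node probability at least $1-1/n$ for its label in $(z,w)$. A fixed renaming of the labels is allowed.

**Theorem 3.** *Assume fixed labels and (A1). Suppose that every true community contains at least a fraction $\gamma>0$ of its side and that every true label is $\gamma$-frozen. (Both follow from (A2) when $\gamma$ is small.) There are $\epsilon_0,c>0$ with the following property.*

*Let $(z^0,w^0)$ be a nonrandom start with at most a fraction $\epsilon_0$ of wrong labels on each side, each of them $\gamma$-correctable or $\gamma$-frozen. Obtain $(z^1,w^1)$ by correcting exactly the correctable ones. For large $m,n$, with probability at least $1-e^{-cd}$, the run stays at $(z^1,w^1)$ for $e^{cd}$ sweeps.*

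*Remark 3.* When $K=L=2$, every wrong label is correctable or frozen unless its two costs nearly tie, so the criterion is sharp. If the penalty is deleted from (3) and both sides are updated from the current hard labels, the same proof shows that one update corrects every error under (A2).

## 5 Examples

### 5.1 Bipartite networks

Let $K=L=2$, with labels $\pm1$. Let $n$ be a multiple of $6$, and let $m/n$ be a fixed positive integer. For $s\in(0,1/4]$ and $\delta\in(0,1/2]$, set

$$\theta^*_{il}=1+\delta\,l\,u_i,\qquad \lambda^*_{jk}=1+k\,x_j.\tag{6}$$

The $u_i$ take the values $-1,0,1$ equally often. The $x_j$ take the six values $\pm(\tfrac12-s),\pm\tfrac12,\pm(\tfrac12+s)$ equally often. Put $y_j=\operatorname{sign}(x_j)$. With uniform random labels, (A1) and (A2) hold with $\eta=1$ and $B=4$.

This model has exponentially many traps even when $m=n$. Let $s$ be small, and let $w$ differ from $y$ in at most $s^2n$ places. Then $S(w)\ge1$, $R(w)=O(s^2)$, and both classes are $cs^2$-spread. Theorem 1 applies to every such $w$. By Markov's inequality, with high probability at least half of these $e^{\Omega(n)}$ labelings give traps.

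The starts recommended by KHZ lead to $y$, whatever the true column labels are.

**Theorem 4.** *Take $s=1/4$ in (6). For every $\epsilon>0$ there are $\delta>0$ and $C$ with the following property. Let $\sum_iz^*_i=o(m)$, and let $w^*$ be arbitrary.*

1. *For some $c>0$, a run from the spectral start, or from $(z^*,y)$, stays at $(z^*,y)$ for $e^{c\sqrt n}$ sweeps with probability $1-o(1)$. A run from a random start does so with probability at least $1-\epsilon-o(1)$.*
2. *If $m/n\ge C$ and the M-steps are exact, these runs stay at $(z^*,y)$ forever, with the same probability bounds.*

Take $\epsilon=1/2000$ and uniform random labels. For large $n$, all eleven runs stay at $(z^*,y)$ with probability at least $0.99$. The output then has column misclustering rate $1/2-o(1)$, although the global maximizer is consistent.

Alternatively, keep $z^*$ uniform and let $w^*$ differ from $y$ in a single column. Condition (A2) still holds. The start $(z^*,y)$ now has exactly one wrong label, and in the setting of part 2 that label is never corrected.

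### 5.2 Undirected networks

KHZ apply the same iteration to symmetric Bernoulli networks. Theorem 3 covers this case, because its proof uses only concentration of sums along a single row or column.

Their benchmark, due to Sengupta and Chen (2018), has two equal communities and a homophily factor $h\ge1$. A node has popularity $\alpha\sqrt{h/(1+h)}$ in its own community and $\beta\sqrt{1/(1+h)}$ in the other. Half of each community has $(\alpha,\beta)=(0.8,0.2)$, and half has $(0.2,0.8)$.

Every divergence between distinct labels in (5) equals $D=0.6\log4\approx0.8318$, so the true labels are frozen. The diagonal entries of $\bar N$ are $h$ times the others. For a mislabeled node, the cost of moving minus the cost of staying is, to leading order,

$$\frac{n}{4(1+h)}\Big[\alpha h\big\{\phi(\sqrt h)-D\big\}+\beta\big\{\phi(1/\sqrt h)-D\big\}\Big].$$

For $h\le8$ this is negative, since $\phi(1/\sqrt h)\le\phi(\sqrt h)<0.79$. For $h\ge10$ it is positive, since the first term in brackets exceeds $0.35$ and the second exceeds $-0.30$.

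From a sufficiently accurate nonrandom start, the algorithm therefore corrects every error in one iteration when $h\le8$. It corrects none for $e^{cn}$ sweeps when $h\ge10$. The simulations of KHZ use $h\le4$.

## 6 Conclusion

The consistency theorem for the TNPM depends on global maximization. Under its hypotheses, local maxima can be almost as numerous as labelings, and the algorithm can fail from a start with a single error.

These bounds concern the likelihood and the EM iteration, and they do not rule out other efficient methods. The update in Remark 3 is invariant under block rescaling, as are the cosine-based updates of Jing et al. (2024) and Yuan et al. (2025). The model in Theorem 4 depends on the target probability, so that theorem rules out any fixed number of restarts, but not a number chosen for the model. We do not know whether every square TNPM satisfying (A1) and (A2) has spurious traps.

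---

# Supplementary Material

The letters $c,C$ denote positive constants that may change from line to line, and $m,n$ are taken large. Positive numbers are *comparable* if their ratios are bounded by a constant. We use three elementary facts.

First, conditionally on the labels, Bernstein's inequality gives

$$\mathbb P\Big(\Big|\sum_j(A_{ij}-P_{ij})f_j\Big|>\zeta n\eta^2\Big)\le2e^{-c\zeta^2n\eta^2}\tag{S.1}$$

for nonrandom $|f_j|\le C$ and $0<\zeta\le1$. The analogous bound holds along columns.

Second, $\phi(e^u)\ge\min(u^2,|u|)/3$ for all $u$, and $\phi(e^u)\le Cu^2$ for bounded $u$.

Third, if $\mathcal B$ is $\tau$-spread, then for any $k\ne k'$ and any $L$ centers,

$$\text{at least }cn\text{ values }\xi_j^{kk'},\ j\in\mathcal B,\text{ lie at distance at least }\sqrt{\tau/2}\text{ from every center.}\tag{S.2}$$

To see this, project the centers onto $[-2\log B,2\log B]$, which contains all the values. No distance increases, and each squared distance is then at most $16\log^2B$. The same fact holds for rows.

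## S1 Proofs of technical results in Section 3

### S1.1 Proof of Proposition 1

Summing the definitions over classes gives $\Lambda=\Gamma$ and $\Theta=N/\Gamma$. Hence $(\theta^\Gamma,\lambda^\Gamma)$ is a fixed point of (2). Substitution in (1) gives

$$g_1(i,k)=\log\pi_k+\sum_jA_{ij}\log\frac{b_{jk}}{N_{kw_j}}+\sum_la_{il}\Big(\log\Gamma_{kl}-\frac{\Gamma_{kl}}{\Gamma_{z_il}}\Big).$$

This differs from (3) by a term free of $k$. The formula for $g_2$ follows by symmetry. ∎

### S1.2 Two lemmas on the M-step

Call hard labels $(z,w)$ *regular* if all classes have linear size, $a_{il}\asymp n\eta^2$ and $b_{jk}\asymp m\eta^2$.

**Lemma S.1.** *Let $(z,w)$ be regular, and let all marginals be within a sufficiently small $\zeta$ of its indicators. Suppose that the entries of the current $\lambda$ are comparable, and put $\Gamma_{kl}=\sum_{j:w_j=l}\lambda_{jk}$. Then one sweep returns the parameters $(\theta^\Gamma,\lambda^\Gamma)$ associated with $(z,w)$, up to factors $1+O(\zeta)$. In particular, it changes $\Gamma$ by factors $1+O(\zeta)$.*

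*Proof.* For $\zeta=0$, the first update in (2) gives $\theta^\Gamma$. Then $\Theta=N/\Gamma$, and the second update gives $\lambda^\Gamma$. For $\zeta>0$, regularity and comparability show that each of $a_{il}$, $\Lambda_{kl}$ and $\sum_kq^z_{ik}\Lambda_{kl}$ changes by a factor $1+O(\zeta)$. The new entries of $\theta$ are comparable, so the same argument applies to the second update. ∎

An E-step does not change $\Gamma$, since $\Gamma$ is defined through the hard labels. The constants in the lemma remain uniform while the ratios of entries of $\Gamma$ stay in a fixed range. In this setting, (1) also shows that relative errors $O(\zeta)$ in $\theta,\lambda,\Theta,\Lambda$ change row scores by $O(\zeta n\eta^2)$ and column scores by $O(\zeta m\eta^2)$. We use this without further comment.

For a $2\times2$ matrix indexed by signs, write $\operatorname{od}(N)=N_{++}N_{--}/(N_{+-}N_{-+})$.

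**Lemma S.2.** *Let $K=L=2$, and let $(z,w)$ be regular with $\operatorname{od}(N)\in[8,9.5]$. Suppose that the marginals are positive and within a sufficiently small $\zeta$ of its indicators. Put*

$$v_z=\frac1m\sum_iq^z_{i+}q^z_{i-},\qquad v_w=\frac1n\sum_jq^w_{j+}q^w_{j-}.$$

*The exact M-step has a solution, unique up to $(\theta,\lambda)\mapsto(t\theta,\lambda/t)$ for scalar $t>0$. Its entries of $\lambda$ are comparable, and $\Lambda_{+l}/\Lambda_{-l}=1+O(v_w/v_z)$ for both $l$.*

*Proof.* Here $a,b,N$ denote the counts computed from the given marginals. For $r\in[1,10]$, define

$$F_l(r)=(r-1)\sum_i\frac{a_{il}\,q^z_{i+}q^z_{i-}}{rq^z_{il}+q^z_{i,-l}},\qquad \tilde F_k(r)=(r-1)\sum_j\frac{b_{jk}\,q^w_{j+}q^w_{j-}}{rq^w_{jk}+q^w_{j,-k}}.$$

These four functions are continuous and strictly increasing, and

$$F_l(r)\asymp(r-1)mn\eta^2v_z,\qquad \tilde F_k(r)\asymp(r-1)mn\eta^2v_w.\tag{S.3}$$

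Let $\Delta_0=O(\zeta mn\eta^2)$ be the least of their values at $10$. For $\Delta\in[0,\Delta_0]$, solve $F_l(r_l)=\tilde F_k(\tilde r_k)=\Delta$, and put $N^\Delta_{kl}=N_{kl}+kl\Delta$.

Throughout this interval, $1<\operatorname{od}(N^\Delta)<10$. The product of the four roots moves continuously from $1$ to at least $10$. Hence, for some $\Delta$,

$$r_+r_-\tilde r_+\tilde r_-=\operatorname{od}(N^\Delta).$$

This is exactly the compatibility condition for the existence of positive matrices $\Lambda,\Theta$ with

$$\Lambda_{ll}/\Lambda_{-l,l}=r_l,\qquad \Theta_{kk}/\Theta_{k,-k}=\tilde r_k,\qquad \Theta_{kl}\Lambda_{kl}=N^\Delta_{kl}.$$

Define $\theta,\lambda$ from these matrices by (2). Direct substitution gives

$$\Lambda_{kl}\sum_iq^z_{ik}\theta_{il}=N_{kl}+klF_l(r_l)=N^\Delta_{kl}.$$

Thus $\theta$ reproduces $\Theta$, and in the same way $\lambda$ reproduces $\Lambda$. We have found a fixed point, and hence a maximizer. The entries of $\Theta$ are comparable, so those of $\lambda$ are comparable. By (S.3), $r_l-1=O(v_w/v_z)$.

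For uniqueness, consider a direction $(x,y)$ in $(\log\theta,\log\lambda)$. The second derivative of $J$ in this direction is

$$-\sum_{i,j,k,l}q^z_{ik}q^w_{jl}\theta_{il}\lambda_{jk}(x_{il}+y_{jk})^2.$$

It vanishes only along the scalar rescaling. ∎

## S2 Proofs of technical results in Section 4

### S2.1 Proof of Theorem 1

Write $z=z^*$, and let $a,b,N$ be the counts for $(z,w)$. We construct a region of parameters on which each objective attains its maximum at an interior point.

A small constant $r>0$ will be chosen in Step 3. Unnamed constants may depend on $\gamma$, but not on $r$. The constants $c_0$ and $C_1$ depend only on $B$ and $\pi^*$.

**Step 1: Typical counts.** Put

$$\alpha_i=\sum_l\rho^*_l\theta^*_{il},\qquad \beta_l=\frac1m\sum_i\theta^*_{il},\qquad \bar\theta=\frac1m\sum_i\alpha_i=\sum_l\rho^*_l\beta_l,\qquad Q_{ij}=\frac{\alpha_i\beta_{w^*_j}\lambda^*_{jz_i}}{\bar\theta}.$$

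Let $f$ range over the $L+K$ nonrandom vectors with entries $\mathbf 1\{w_j=l\}$ or $\log(\lambda^*_{jk}/\eta)$. Apply Hoeffding's inequality to the labels, then (S.1) and a union bound. With high probability, uniformly in all indices,

$$\sum_jA_{ij}f_j\quad\text{and}\quad\sum_jQ_{ij}f_j\quad\text{both equal}\quad\alpha_i\sum_j\lambda^*_{jz_i}f_j+o(n\eta^2),\tag{S.4}$$

$$b_{jk}\quad\text{and}\quad\sum_{i:z_i=k}Q_{ij}\quad\text{both equal}\quad m\pi^*_k\beta_{w^*_j}\lambda^*_{jk}+o(m\eta^2).\tag{S.5}$$

We may also assume that row class $k$ has size $\sim m\pi^*_k$ and that $\sum_{i:z_i=k}\alpha_i\sim m\pi^*_k\bar\theta$. It follows that

$$a_{il}\sim\alpha_i\Lambda^*_{z_il},\qquad N_{kl}\sim m\pi^*_k\bar\theta\Lambda^*_{kl}.$$

The probability bounds are uniform in $w$. We work on this event.

**Step 2: The region.** For any $\Phi$, put

$$\Gamma_{kl}=\sum_{j:w_j=l}\lambda_{jk},\qquad \nu_{jk}=\frac{\lambda_{jk}}{\Gamma_{kw_j}},\qquad \kappa_{ikl}=\frac{\theta_{il}\Gamma_{kl}}{a_{il}}.$$

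Let $\nu^0_{jk}=b_{jk}/N_{kw_j}$, and let $\pi^0,\rho^0$ be the class proportions of $z,w$. Define $\mathcal N$ as the set of $\Phi$ for which all the numbers

$$\nu_{jk}/\nu^0_{jk},\qquad \kappa_{ikl},\qquad \pi_k/\pi^0_k,\qquad \rho_l/\rho^0_l$$

lie in $[e^{-r},e^r]$. It contains $\Phi^0=(\pi^0,\rho^0,a,\nu^0)$.

For $t\in(0,\infty)^L$, the map $\theta_{il}\mapsto t_l\theta_{il}$, $\lambda_{jk}\mapsto\lambda_{jk}/t_{w_j}$ preserves these numbers. Every point of $\mathcal N$ is the image under such a map of a point in

$$\mathcal N_1=\{\Phi\in\mathcal N:\Gamma_{1l}=1\text{ for all }l\}.$$

On $\mathcal N_1$ we have $\theta_{il}=a_{il}\kappa_{i1l}$ and $\Gamma_{kl}=\kappa_{ikl}/\kappa_{i1l}$. Thus $\mathcal N_1$ is compact. By Step 1, throughout $\mathcal N$,

$$\theta_{il}=t_l\,\alpha_i\Lambda^*_{z_il}\,e^{O(r)},\qquad \lambda_{jk}=\frac{\beta_{w^*_j}\lambda^*_{jk}}{t_{w_j}\bar\theta\Lambda^*_{kw_j}}\,e^{O(r)}.\tag{S.6}$$

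**Step 3: The posterior concentrates throughout $\mathcal N$.** Fix $\Phi\in\mathcal N$ and another labeling $(z',w')$. Let $\mathcal I$ and $\mathcal J$ be the sets of rows and columns whose labels have changed. Put

$$p_{ij}=\theta_{iw_j}\lambda_{jz_i},\qquad p'_{ij}=\theta_{iw'_j}\lambda_{jz'_i},\qquad \sigma_j=\log(t_{w'_j}/t_{w_j}),$$

$$T=\sum_{i,j}p_{ij}\,\phi(p'_{ij}/p_{ij}),\qquad W=n\eta^2|\mathcal I|+m\eta^2\sum_{j\in\mathcal J}(1+|\sigma_j|).$$

Then

$$H(z',w')-H(z,w)=\sum_{i,j}(A_{ij}-p_{ij})\log\frac{p'_{ij}}{p_{ij}}-T+O(|\mathcal I|+|\mathcal J|).$$

By (S.6), $p_{ij}=Q_{ij}e^{O(r)}$, which lies between $\eta^2/(2B^4)$ and $2B^4\eta^2$. Also,

$$\log\frac{p'_{ij}}{p_{ij}}=u_{ij}+v_{ij}+O(r)\big(\mathbf 1\{i\in\mathcal I\}+\mathbf 1\{j\in\mathcal J\}\big),$$

where

$$u_{ij}=\sigma_j+\log\frac{\Lambda^*_{z_iw'_j}}{\Lambda^*_{z_iw_j}},\qquad v_{ij}=\xi_j^{z'_iz_i}-\bar\xi_{w_j}^{z'_iz_i}.$$

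The term $u_{ij}$ vanishes for $j\notin\mathcal J$, and it depends on $i$ only through $z_i$. We sum it over $i$ using (S.5). The term $v_{ij}$ vanishes for $i\notin\mathcal I$, and as a function of $j$ it is a bounded linear combination of the vectors $f$. We sum it over $j$ using (S.4). The result is

$$\big|H(z',w')-H(z,w)+T\big|\le CrW.\tag{S.7}$$

All terms of $T$ are nonnegative. Write $\pi_{\min}=\min_k\pi^*_k$. For small $r$, we have three lower bounds.

(i) *Each row in $\mathcal I$ contributes at least $cn\eta^2$.* On the spread class of $w$, the sum $u_{ij}+v_{ij}$ equals $\xi_j^{z'_iz_i}$ minus a number that depends on $j$ only through $w'_j$. There are at most $L$ such numbers, so (S.2) applies.

(ii) *If $|\mathcal I|\le m\pi_{\min}/4$, each column in $\mathcal J$ contributes at least $c_0m\eta^2S(w)$.* The values of $u_{ij}$ on some two row classes differ by at least $\sqrt{S(w)}$. One of these classes therefore has $|u_{ij}|\ge\sqrt{S(w)}/2$. At least $m\pi_{\min}/2$ of its rows lie outside $\mathcal I$, and they satisfy $|\log(p'_{ij}/p_{ij})|\ge\sqrt{S(w)}/4$. Since $S(w)\le16\log^2B$, the bound follows.

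(iii) *Each column with $|\sigma_j|\ge C$ contributes at least $cm\eta^2|\sigma_j|$.* This holds because $\log(p'_{ij}/p_{ij})-\sigma_j$ is bounded.

If $|\mathcal I|>m\pi_{\min}/4$, then (i) already gives $T\ge cmn\eta^2$. Combining the two cases, we obtain

$$T\ge cW,\qquad\text{and}\qquad T\ge c_0m\eta^2S(w)\quad\text{whenever }w'\ne w.$$

Now fix $r$ so small that the right side of (S.7) is at most $T/2$. Then

$$-\tfrac32T\le H(z',w')-H(z,w)\le-\tfrac12T.\tag{S.8}$$

Moreover, by (A1),

$$\sum_{(z',w')\ne(z,w)}e^{-T/4}\le(1+Ke^{-cn\eta^2})^m(1+Le^{-cm\eta^2})^n-1\le e^{-c'd}.$$

Define $G(\Phi)=\log\sum_{z'}e^{H(z',w;\Phi)}$. This is the maximum of $J$ when $q_2$ is the point mass at $w$. Consequently, on $\mathcal N$,

$$H(z,w)\le G\le\mathcal L_V\le\mathcal L\le H(z,w)+e^{-c'd},\tag{S.9}$$

$$\mathcal L\le G+\exp\{-c_0m\eta^2S(w)/4\}.\tag{S.10}$$

**Step 4: No boundary point is a maximizer.** The classical factorization of Poisson counts into totals and multinomial proportions gives, for every $z'$,

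$$H(z',w)=\text{const}+\sum_j\log\rho_{w_j}+\sum_i\Big\{\log\pi_{z'_i}+\sum_jA_{ij}\log\nu_{jz'_i}-\sum_la_{il}\,\phi(\kappa_{iz'_il})\Big\}.\tag{S.11}$$

Both $\nu_{\cdot k}$ and $\nu^0_{\cdot k}$ sum to one on each class of $w$. Therefore

$$H(z,w;\Phi^0)-H(z,w;\Phi)\ge\sum_{j,k}b_{jk}\,\phi\Big(\frac{\nu_{jk}}{\nu^0_{jk}}\Big)+m\sum_k\pi^0_k\,\phi\Big(\frac{\pi_k}{\pi^0_k}\Big)+n\sum_l\rho^0_l\,\phi\Big(\frac{\rho_l}{\rho^0_l}\Big).\tag{S.12}$$

Let $F$ be either $\mathcal L$ or $\mathcal L_V$. Suppose that one of the constraints defining $\mathcal N$ holds with equality at $\Phi$.

If the constraint concerns $\nu$, $\pi$ or $\rho$, the right side of (S.12) is at least $cr^2d>1$. Then (S.9) gives $F(\Phi^0)>F(\Phi)$.

Otherwise, $\kappa_{ikl}=e^{\pm r}$ for some $i,k,l$. Consider $\Phi'=(\pi,\rho,a,\nu)\in\mathcal N$. It has the same $\pi,\rho,\nu$ as $\Phi$, and all its values of $\kappa$ equal one. By (S.11), passing from $\Phi$ to $\Phi'$ decreases none of the terms $H(z',w)$.

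Let $z''$ be $z$ with its $i$th entry set to $k$. The term for $z''$ increases by at least $a_{il}\phi(e^{\pm r})\ge\log5$. For the labeling $(z'',w)$ we have $u_{ij}=0$, $|v_{ij}|\le4\log B$ and $\sum_jv_{ij}^2\le nR(w)$. Also, $R(w)\ge\gamma$ because one class is spread, so for small $r$ the errors $O(r)$ are absorbed by $R(w)$. Thus (S.8) gives

$$H(z'',w;\Phi)\ge H(z,w;\Phi)-C_1n\eta^2R(w).$$

Since $e^{G(\Phi)}\le2e^{H(z,w;\Phi)}$, it follows that

$$G(\Phi')-G(\Phi)\ge\log\big(1+2e^{-C_1n\eta^2R(w)}\big)\ge e^{-C_1n\eta^2R(w)}.$$

Take $C_0=5C_1/c_0$. This gain then exceeds the error in (S.10), so $F(\Phi')\ge G(\Phi')>F(\Phi)$.

**Step 5: The maximum is attained.** Fix a point of $\mathcal N_1$. Each $H(z',w')$ depends on $t$ through

$$\sum_j\big(D_j\sigma_j-M_je^{\sigma_j}\big).$$

Here $D_j=\sum_iA_{ij}$, and $M_j$ is the value of $\sum_ip'_{ij}$ at $t=(1,\dots,1)$. Both are of order $m\eta^2$, so $|\log(D_j/M_j)|\le C_2$ for a constant $C_2$. Each summand is concave in $\sigma_j$, with its maximum in $[-C_2,C_2]$.

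Sort the numbers $\log t_l$. If two consecutive ones differ by more than $C_2$, shrink that gap to $C_2$. Every affected $\sigma_j$ moves toward zero and keeps absolute value at least $C_2$. Hence no $H(z',w')$ decreases, and $F$ does not decrease.

A common factor in $t$ has no effect. The supremum of $F$ over $\mathcal N$ therefore equals its supremum over the compact subset with $t_1=1$ and $|\log t_l|\le LC_2$. By continuity, it is attained there. By Step 4, the maximizer is interior to $\mathcal N$, so it is a local maximizer. After a scalar rescaling, (S.6) shows that its popularities are all of order $\eta$.

By (S.9), the posterior probability of $(z,w)$ is at least $1-e^{-c'd}$ throughout $\mathcal N$. The Kullback–Leibler divergence from an optimal $q_1q_2$ to the posterior equals $\mathcal L-\mathcal L_V\le e^{-c'd}$. Pinsker's inequality now shows that $(z,w)$ is a trap.

**Step 6: The value.** We have $F(\Phi^*)\ge H(z^*,w^*;\Phi^*)$, while $F\le H(z,w;\Phi^0)+1$ on $\mathcal N$. The fitted means at $\Phi^0$ are $Q_{ij}(1+o(1))$. By Chebyshev's inequality, the difference between these two bounds is

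$$\sum_{i,j}P_{ij}\,\phi(Q_{ij}/P_{ij})+o_p(mn\eta^2).$$

For $w^*_j=l$, the ratio $Q_{ij}/P_{ij}$ equals $\alpha_i\beta_l/(\bar\theta\theta^*_{il})$. By (A2) and (S.2), its logarithms for $l=1$ and $l=2$ differ by at least $c$ for at least $cm$ rows. The sum is therefore at least $cmn\eta^2$ with high probability. ∎

### S2.2 Proof of Theorem 2

By (A2), the set of all columns is $\tau$-spread, and this is a nonrandom property. Put

$$\bar\lambda_k=\sum_j\lambda^*_{jk},\qquad f_j=\operatorname{sign}\Big(\frac{\lambda^*_{j1}}{\bar\lambda_1}-\frac{\lambda^*_{j2}}{\bar\lambda_2}\Big),\qquad \mu_k=\sum_j\frac{f_j\lambda^*_{jk}}{\bar\lambda_k}\in[-1,1].$$

Applying (S.2) with every center equal to $\log(\bar\lambda_1/\bar\lambda_2)$ gives

$$\mu_1-\mu_2=\sum_j\Big|\frac{\lambda^*_{j1}}{\bar\lambda_1}-\frac{\lambda^*_{j2}}{\bar\lambda_2}\Big|\ge c.$$

Fix distinct $s_1,\dots,s_L\in[-1,1]$ with sum zero. Draw the $w_j$ independently of one another, of the true labels and of $A$, with

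$$\mathbb P(w_j=l)=(1+\epsilon s_lf_j)/L.$$

We check the hypotheses of Theorem 1. With high probability, every class has at least $n/(3L)$ members.

For fixed centers in $[-2\log B,2\log B]$, the sum in Definition 1 over class $1$ has mean at least $\tau n/(2L)$. It is $Cn$-Lipschitz in the centers. Hoeffding's inequality on a finite net shows that class $1$ is $\tau/(4L)$-spread with high probability.

Also with high probability, $\Lambda^*_{kl}\sim\bar\lambda_k(1+\epsilon s_l\mu_k)/L$. Thus

$$\bar\xi_l^{12}=\log\frac{\bar\lambda_1}{\bar\lambda_2}+\log\frac{1+\epsilon s_l\mu_1}{1+\epsilon s_l\mu_2}+o(1).$$

The derivative of the middle term with respect to $s_l$ is at least $4\epsilon(\mu_1-\mu_2)/9$. Hence $S(w)\ge c\epsilon^2$, while $R(w)\le16\log^2B$ always. Since $C_0$ does not depend on $\gamma$, Theorem 1 applies conditionally on $w$ when $m\ge C\epsilon^{-2}n$.

Because $w$ is independent of $w^*$, Hoeffding's inequality gives (4) with high probability. By Fubini's theorem and Markov's inequality, with high probability over $(z^*,w^*,A)$, the labelings having both required properties carry probability at least $1/2$. No single labeling has probability above $((1+\epsilon)/L)^n$. Their number is therefore at least

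$$\tfrac12(1+\epsilon)^{-n}L^n\ge(1-\epsilon)^nL^n.\qquad∎$$

### S2.3 Proof of Theorem 3

For each row $i$, apply (S.1) with $\zeta=\epsilon_0$ to the following vectors:

- the indicators of the true column communities;
- the indicator of the initially mislabeled columns;
- the vectors with entries $\log(\bar\nu_{jz^*_i}/\bar\nu_{jk})$, for $k\in[K]$.

Do the same for columns. All these bounds hold together with probability at least $1-e^{-cd}$. We work on this event. Constants implicit in $O(\epsilon_0)$ do not depend on $\epsilon_0$.

Let $(z,w)$ be any labeling whose errors are among those of $(z^0,w^0)$. Its counts $a,b,N$ equal $\bar a,\bar b,\bar N$ up to factors $1+O(\epsilon_0)$, so it is regular. Only a fraction $O(\epsilon_0)$ of the edges at any node lead to mislabeled nodes. Hence, whenever $\Gamma_{kl}=\sqrt{\bar N_{kl}}\,(1+O(\epsilon_0))$ and $\pi,\rho$ are bounded below, Proposition 1 gives

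$$g_1(i,k')=\text{const}_i-\Psi_i(z_i,k')+O(\epsilon_0n\eta^2).\tag{S.13}$$

The analogous formula holds for columns. Choose $\epsilon_0$ small relative to $\gamma$.

Apply (S.13) to $(z^0,w^0)$. The first row update returns marginals within $e^{-c_1d}$ of the indicators of $z^1$, for some $c_1>0$. This changes $\Theta$ only by factors $1+O(\epsilon_0)$. The first column update therefore returns marginals within $e^{-c_1d}$ of the indicators of $w^1$.

From now on, define $\Gamma_{kl}=\sum_{j:w^1_j=l}\lambda_{jk}$. Its initial value is $\sqrt{\bar N_{kl}}\,(1+O(\epsilon_0))$. Every label in $(z^1,w^1)$ is $\gamma$-frozen.

Suppose that $\Gamma$ has remained within factors $e^{\pm\epsilon_0}$ of its initial value. By induction, Lemma S.1 and (S.13) show that each E-step returns marginals within $e^{-c_1d}$ of $(z^1,w^1)$, and that each sweep changes $\log\Gamma$ by at most $Ce^{-c_1d}$. Thus $\Gamma$ cannot leave this range in fewer than $\epsilon_0e^{c_1d}/C$ sweeps. ∎

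## S3 Proof of Theorem 4

We first show that the labeling $(z^*,y)$ is stable, and then that each start reaches it in the first E-step. Constants implicit in $O(\delta)$ are absolute, and these terms absorb errors of order $o(1)$. Note that $P_{ij}=(1+z^*_ix_j)(1+O(\delta))$ for every $w^*$.

**Step 1: Margins at $(z^*,y)$.** By (S.1), with high probability the counts at this labeling satisfy

$$a_{il}=\tfrac n2\big(1+\tfrac12z^*_il+O(\delta)\big),\quad b_{jk}=\tfrac m2\big(1+kx_j+O(\delta)\big),\quad N_{kl}=\tfrac{mn}4\big(1+\tfrac12kl+O(\delta)\big).$$

The labeling is regular, and $\operatorname{od}(N)=9+O(\delta)$.

In (3), the evidence for the true label of a row exceeds that for the other label by

$$\sum_j(1+x_j)\log\frac{(1+x_j)/(1+y_j/2)}{(1-x_j)/(1-y_j/2)}+O(\delta n).$$

Here we used the symmetry of the values $x_j$. The sum is $n$ times a positive combination of two Kullback–Leibler divergences. Both are positive, since $x_j$ is not constant on either class of $y$.

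For a column, the evidence for the two labels differs by only $O(\delta m)$, because $a_{il}/N_{z^*_il}=(2/m)(1+O(\delta))$. If $\operatorname{od}(\Theta)\ge2$, then $|\log(\Theta_{k+}/\Theta_{k-})|\ge\frac12\log2$ for some $k$. The penalty for moving the column is then at least $cm$.

Thus, for small $\delta$, whenever the entries of $\Gamma$ are comparable and $\operatorname{od}(N/\Gamma)\ge2$,

$$\text{rows prefer }z^*\text{ by margins in }[cn,Cn],\text{ and columns prefer }y\text{ by at least }cm.\tag{S.14}$$

These constants do not depend on $m/n$.

**Step 2: The spectral start.** The matrix $P^0=\mathbf 1\mathbf 1^\top+z^*x^\top$ has rank two, with both nonzero singular values of order $\sqrt{mn}$. For $E=A-P$, we have $\mathbb E\operatorname{tr}\{(EE^\top)^2\}=O(n^3)$. Hence $\|A-P^0\|=O(\delta\sqrt{mn})$ with high probability.

We use the following form of the theorem of Wedin (1972). If $P^0$ has rank two and least nonzero singular value $\sigma$, then its left and right singular spaces have orthonormal bases $U^0,V^0$ such that the leading two singular vectors of $A$ satisfy

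$$\|\hat U-U^0\|_F+\|\hat V-V^0\|_F\le C\|A-P^0\|/\sigma.$$

In our case the right side is $O(\delta)$.

If $x_j=x_{j'}$, then (S.1) gives $\|(A_{\cdot j}-A_{\cdot j'})^\top U^0\|=O(\delta\sqrt m)$. Also, every column of $A$ has norm $O(\sqrt m)$ with high probability. The identity $\hat V=A^\top\hat U\hat\Sigma^{-1}$, where $\hat\Sigma$ holds the two leading singular values, now gives $\sqrt n\,\|\hat V_j-\hat V_{j'}\|=O(\delta)$.

Together with the Frobenius bound, this places every $\sqrt n\,\hat V_j$ within $O(\delta)$ of $(1,x_j\sqrt{24/7})$, after a common orthogonal transformation. In the same way, the rows of $\sqrt m\,\hat U$ lie within $O(\delta)$ of two separated points, according to $z^*$.

For the six values of $x_j$, the splits into intervals of sizes $3|3$, $2|4$ and $1|5$ have between-cluster variances $1/4$, $25/128$ and $9/80$. The optimal two centers are therefore uniquely $\pm1/2$. By continuity, for small $\delta$ the optimal centers of the perturbed points are close to the corresponding two points, and nearest-center assignment gives $y$. Likewise, the rows are clustered as $z^*$.

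The spectral start thus equals $(z^*,y)$, up to renaming. Its initial scale has $\operatorname{od}(N/\Gamma)=3+O(\delta)$, so (S.14) applies to the first E-step.

**Step 3: A random start.** Let $z^0,w^0$ be independent uniform signs. In this step, $a,b,N$ refer to these labels.

By Hoeffding's inequality conditionally on $A$, with high probability all ratios $a_{i+}/a_{i-}$ and $b_{j+}/b_{j-}$ equal $1+O(\sqrt{\log n/n})$. The same then holds for ratios of entries of $N$, so the penalties in (3) are $O(\log n)$.

The first row update has little effect on the first column update. Indeed, any change in $q^z$ changes $g_2(j,+)-g_2(j,-)$ by at most

$$|\lambda_{j+}-\lambda_{j-}|\sum_i|\theta_{i+}-\theta_{i-}|=O(\log n).$$

We may therefore use (3) on both sides. Expanding the logarithms gives

$$g_1(i,+)-g_1(i,-)=2\sum_{i'}X_{ii'}z^0_{i'}+O(\log n),\qquad X_{ii'}=\sum_j\frac{A_{ij}A_{i'j}}{\sum_hA_{hj}}-\sum_l\frac{a_{il}a_{i'l}}{\sum_ha_{hl}}.$$

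The matrix $X$ is independent of $z^0$. For $i\ne i'$, each of $\sum_hA_{hj}$, $a_{il}$ and $\sum_jA_{ij}A_{i'j}f_j$, with bounded nonrandom $f$, is a sum of independent variables whose moments of each order are bounded. By Rosenthal's and Markov's inequalities, each is within $n^{2/3}$ of its mean except with probability $O(n^{-3})$.

Hence, with high probability, $X_{ii}=O(1)$ and $X_{ii'}=\bar X_{ii'}+O(n^{-1/3})$ for all $i\ne i'$, where

$$\bar X_{ii'}=\sum_j\frac{P_{ij}P_{i'j}}{\sum_hP_{hj}}-\frac{(\sum_jP_{ij})(\sum_jP_{i'j})}{\sum_{h,j}P_{hj}}=\frac nm\Big(\frac7{24}z^*_iz^*_{i'}+O(\delta)\Big).$$

Hoeffding's inequality for $z^0$ shows that replacing $X$ by $\bar X$ changes the score differences by $o(\sqrt n)$, uniformly in $i$.

The entry $\bar X_{ii'}$ depends on $i'$ only through its type $(z^*_{i'},u_{i'})$. Let $Z_1,\dots,Z_6$ be the sums of $z^0$ over the six types, and put $Z=\sum_iz^0_iz^*_i$. Then

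$$g_1(i,+)-g_1(i,-)=\frac{2n}m\Big(\frac7{24}z^*_iZ+O(\delta)\sum_{h=1}^6|Z_h|\Big)+o(\sqrt n).$$

For columns, let $Y_1,\dots,Y_{12}$ be the sums of $w^0$ over the types $(x_j,w^*_j)$, and put $Y=\sum_jw^0_jx_j$. The same calculation gives

$$g_2(j,+)-g_2(j,-)=\frac{2m}n\Big(x_jY+O(\delta)\sum_{h=1}^{12}|Y_h|\Big)+o(\sqrt n).$$

By the central limit theorem and Markov's inequality, there are constants $c_\epsilon,C_\epsilon$ such that, with probability at least $1-\epsilon-o(1)$,

$$c_\epsilon\sqrt m\le|Z|\le\sum_h|Z_h|\le C_\epsilon\sqrt m,\qquad c_\epsilon\sqrt n\le|Y|\le\sum_h|Y_h|\le C_\epsilon\sqrt n.$$

Choose $\delta$ small in terms of $\epsilon$, and rename the labels according to the signs of $Z$ and $Y$. Since $|x_j|\ge1/4$, in the first E-step

$$\text{rows prefer }z^*\text{ by margins }\asymp n/\sqrt m,\text{ and columns prefer }y\text{ by margins }\asymp m/\sqrt n.\tag{S.15}$$

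The implied constants depend only on $\epsilon$.

The current entries of $\lambda$ are comparable, and $\lambda_{j+}/\lambda_{j-}\to1$ uniformly. Thus $\Gamma_{kl}=\sum_{j:y_j=l}\lambda_{jk}$ has $\operatorname{od}(\Gamma)\to1$. With $N$ again denoting the counts at $(z^*,y)$, we get $\operatorname{od}(N/\Gamma)=9+O(\delta)$.

**Step 4: Later iterations.** On the events above, each start has marginals within $e^{-c\sqrt n}$ of $(z^*,y)$ after the first E-step, and $\operatorname{od}(N/\Gamma)\ge2.9$.

While $\Gamma$ remains within factors $e^{\pm0.05}$ of its initial value, we have $\operatorname{od}(N/\Gamma)\ge2$. By Lemma S.1 and (S.14), the marginals then stay within $e^{-c\sqrt n}$ of $(z^*,y)$, and each sweep moves $\log\Gamma$ by $O(e^{-c\sqrt n})$. Part 1 follows, after decreasing $c$.

For part 2, take $m/n$ sufficiently large. Both (S.14) and (S.15) then imply $v_w/v_z\le e^{-c\sqrt n}$. By Lemma S.2, the next exact M-step has $\operatorname{od}(\Lambda)=1+o(1)$.

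Its solution is a fixed point of the sweep. Lemma S.1 therefore identifies it with $(\theta^\Gamma,\lambda^\Gamma)$ up to factors $1+o(1)$, where $\Gamma=\Lambda(1+o(1))$. The ratios of entries of $\Gamma$ are bounded by an absolute constant, and $\operatorname{od}(N/\Gamma)=9+O(\delta)$. Hence (S.14) holds at the next E-step. All bounds are uniform in the iteration, so induction completes the proof. ∎
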